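\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\ind}{\mathbf 1}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{The cost of ignoring ancestor splits\\ in greedy interaction trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
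\begin{document}
\maketitle

\begin{abstract}
A test at a node of an interaction tree uses outcomes that have already determined the splits above it. Exact selective inference carries every ancestor comparison, whereas many tree algorithms ignore the ancestors and consult a table for maximally selected chi-squared statistics. We determine what ignoring them costs under a Gaussian model with known variances. For a greedy generalized least-squares tree with one ordered effect modifier and stratified adjustment, the absolute scores in a homogeneous node, conditional on all ancestor splits, are stochastically dominated by a standardized Brownian excursion. The usual table is therefore valid in finite samples when read with three degrees of freedom instead of one. This holds at every depth and for arbitrary effects outside the node. The result is sharp: a discrete excursion is the least favorable law, and under a constant effect and a fixed minimum cell size, fewer degrees of freedom give rejection with probability tending to one at every fixed node below the root. For several search variables on a grid and any adjustment basis, the same bound holds for adjusted contrasts after subtracting one observable offset, which cannot be omitted. We also obtain lower confidence bounds on effect modification and familywise error control under any pruning rule.
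\end{abstract}

\section{Introduction}\label{sec:intro}
A randomized trial is often asked to show where, along the range of a baseline marker, the benefit of treatment changes. Interaction trees address this by cutting the sample at the threshold with the strongest treatment interaction and repeating the search in each part \citep{Su2009}. The evidence at a node is then affected by two searches. The node's own threshold is the best of many. The node itself exists because certain thresholds won at its ancestors, in comparisons that used its outcomes.

The first search has a classical correction, the law of a maximally selected chi-squared statistic \citep{Miller1982,Andrews1993}. Test-based partitioning methods apply corrections of this kind at each node as though its region were prespecified \citep{Hothorn2006,Zeileis2008}. With trimming, this is justified asymptotically when the earlier cuts estimate genuine breaks \citep{Bai1997}. Finite-sample guarantees for such tests, including the recent one of \citet{Milletich2026}, concern a fixed node.

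Selective inference accounts for both searches by conditioning. This has been done for regression trees \citep{Neufeld2022}, classification trees \citep{NakamuraBinary} and binary segmentation \citep{Hyun2021,Jewell2022,Carrington2025}; see also \citet{Fithian2015}. Our starting point is the theory of \citet{Nakamura2026} for generalized least-squares (GLS) interaction trees. It shows that, once a path is grown and survives pruning, conditioning on the rest of the tree changes nothing. It also stresses that every comparison at every ancestor remains in the selection event. The reference law thus depends on how narrowly each ancestor won, and the simulated intervals at deep nodes are often very wide, in line with \citet{Kivaranovic2021}. Sample splitting \citep{Athey2016} and randomized growth \citep{Bakshi2024} ease this difficulty by fitting a different tree.

We ask whether the ancestors of the greedy tree can be dropped too. Is there a critical value, computed from the design of the node alone, that is valid conditional on every history leading to that node? If so, what is the smallest one? Such a value need not exist, since the history may have arbitrarily small probability and its constraints accumulate with depth.

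For one ordered effect modifier with stratified adjustment, it does exist. All the ancestors together cost at most two degrees of freedom, however many there are (Theorems~\ref{thm:main} and~\ref{thm:one}). With 15\% trimming and level 0.05, the tabulated threshold for the gain rises from about 8.7 to about 14.1 \citep{Andrews2003}, an increase of less than 30\% on the score scale. We identify the smallest valid threshold for every finite node (Theorem~\ref{thm:sharp}) and show that the full cost is incurred on pure noise (Theorem~\ref{thm:null}). With several search variables no such threshold exists in general, but it suffices to retain one number from the ancestors. To our knowledge these results are also new for one-dimensional regression trees and binary segmentation, which they include.

Several ingredients are classical. Brownian motion seen from its maximum behaves like a three-dimensional Bessel process \citep{Williams1974,Denisov1984}, which suggests the number three next to a single cut. Conditioned bridges are monotone in their barriers \citep[see][]{Corwin2014}. Our convexity argument is related to the lemma of \citet{Venkatraman1992} that a noiseless cumulative-sum score peaks at a change point, and sums over signs are a standard device for absolute Gaussian vectors \citep{Karlin1981}. Our contribution is to reduce an entire greedy history to a box constraint on a Gaussian bridge, and to prove a sharp two-sided comparison that is uniform over these boxes.

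Section~\ref{sec:setup} specifies the model and the question. Section~\ref{sec:procedure} gives the procedure, Section~\ref{sec:theory} its guarantees, and Section~\ref{sec:discussion} its limitations. Proofs are in Appendix~\ref{app:proofs}, and two complements are in Appendix~\ref{app:further}.

\section{Problem setup and interaction trees}\label{sec:setup}

\subsection{Trial model and tree construction}
Let $X$ contain the baseline covariates of $n$ participants, $A\in\{0,1\}^n$ their treatments and $Y\in\R^n$ their outcomes. All probabilities are conditional on the design $(X,A)$. We use the model and scores of \citet{Nakamura2026}, with the scale absorbed into the covariance.

\begin{assumption}[Gaussian outcomes]\label{ass:gauss}
$Y\sim N_n(\mu,V)$, where $\mu\in\R^n$ is unrestricted and $V$ is known, diagonal and positive definite.
\end{assumption}

For vectors indexed by participants, write $\ip{x}{y}=x\trans V^{-1}y$. Residuals are taken in this inner product and extended by zero outside the region of the fit. Let $B$ be a prespecified matrix of baseline terms that includes an intercept. A candidate split $s$ is a search variable together with a threshold, and $h_s$ indicates the participants at or below that threshold. In a region $Q$, let $v_{Q,s}$ be the residual of the entrywise product $A\odot h_s$ on $[B,A,h_s]$, and put
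\begin{equation}\label{eq:score}
d_{Q,s}^2=\ip{v_{Q,s}}{v_{Q,s}},\qquad
S_{Q,s}(y)=\ip{v_{Q,s}}{y}/d_{Q,s}.
\end{equation}
The \emph{gain} of $s$ is $S_{Q,s}(Y)^2$. Its GLS interaction target is $\theta_{Q,s}=S_{Q,s}(\mu)/d_{Q,s}$.

\begin{assumption}[Greedy growth on a grid]\label{ass:growth}
Each of the $F$ search variables has a finite grid of thresholds determined by the design. Eligibility of a candidate depends only on the design and the region, and requires $d_{Q,s}>0$. A node is split at its eligible candidate of largest gain, with a fixed priority for ties. Growth ends when no candidate is eligible or an optional depth limit is reached.
\end{assumption}

\subsection{Ancestor selection and the inferential problem}
A \emph{history} $\gamma$ lists the regions $Q_i$ and splits $s_i$ of the ancestors of a node, together with the resulting region $R$. Let $E_\gamma$ be the event that every $s_i$ wins in $Q_i$. This event says that the node is reached. It does not specify the node's own split or any pruning decision.

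We seek a test of effect homogeneity in $R$ with level $\alpha$ conditional on $E_\gamma$, for every history of positive probability and all effects outside $R$. The test \emph{ignores the ancestors} if it uses only the design and outcomes inside $R$.

\section{Proposed nodewise procedure}\label{sec:procedure}

\subsection{Slab contrasts and targets}
Fix a history $\gamma$ and one search variable. The grid of that variable divides $R$ into consecutive \emph{slabs}. Within slab $j$, let $\widetilde A_j$ be the residual of $A$ on the columns
\begin{equation}\label{eq:adjust}
B,\qquad h_s,\qquad A\odot(h_s-\bar h_s),
\end{equation}
where $s$ runs over the grids of the \emph{other} search variables and $\bar h_s$ is the average of $h_s$ over $R$. When $F=1$, only $B$ appears. Put $w_j=\ip{\widetilde A_j}{\widetilde A_j}$. We number only the slabs with $w_j>0$, as $j=1,\ldots,N$ in increasing order, and suppose $N\ge2$. With $\zeta_j=\widetilde A_j/w_j$, the adjusted treatment-effect estimates
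\[
Z_j=\ip{\zeta_j}{Y}\sim N(\tau_j,1/w_j),\qquad \tau_j=\ip{\zeta_j}{\mu},
\]
are independent. If the control mean lies in the span of $B$ and the conditional average treatment effect is constant on slab $j$, then $\tau_j$ is that constant. Our null hypothesis is $\tau_1=\cdots=\tau_N$.

Let $T_k=w_1+\cdots+w_k$, $T=T_N$ and $\bar Z=\sum_jw_jZ_j/T$. For $0<k<N$ define
\begin{equation}\label{eq:cusum}
C_k=\sum_{j\le k}w_j(Z_j-\bar Z),\qquad
\sigma_k^2=\frac{T_k(T-T_k)}{T},\qquad
U_k=\frac{C_k}{\sigma_k},\qquad
\widehat\Delta_k=\frac{C_k}{\sigma_k^2},
\end{equation}
and set $C_0=C_N=0$. Thus $\widehat\Delta_k$ is the weighted mean of the $Z_j$ to the left of cut $k$ minus that to the right, and $U_k$ is its standardized score. Summation by parts gives its target as $\Delta_k=\Delta_k^+-\Delta_k^-$, where
\begin{equation}\label{eq:targets}
\Delta_k^\pm=\sum_{l=1}^{N-1}
\min\Bigl\{\frac{T_l}{T_k},\frac{T-T_l}{T-T_k}\Bigr\}\,(\tau_l-\tau_{l+1})_\pm
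\end{equation}
and $x_\pm=\max(\pm x,0)$. The quantities $\Delta_k^+$ and $\Delta_k^-$ are at most the total decrease and the total increase of the effect across the node. If the $\tau_j$ are monotone, in either direction, then $\Delta_k^\pm=(\Delta_k)_\pm$.

\subsection{Proposed tests and confidence bounds}
Define the \emph{flattened} outcome vector
\begin{equation}\label{eq:flat}
Y^\flat=Y-\sum_{j=1}^N(C_j-C_{j-1})\zeta_j,
\end{equation}
whose slab estimates all equal $\bar Z$. For a candidate $s$ on the chosen variable, let $k(s)$ be the number of slabs to its left. For any other candidate, put $k(s)=0$. The \emph{offset} is
\begin{equation}\label{eq:offset}
\kappa=\max_{i,s}\ \frac{d_{Q_i,s}}{\sigma_{k(s)}}
\Bigl(|S_{Q_i,s}(Y^\flat)|-|S_{Q_i,s_i}(Y^\flat)|\Bigr)_+ .
\end{equation}
The maximum is over ancestors $i$ and their eligible candidates with $0<k(s)<N$, and an empty maximum is zero. In particular, $\kappa=0$ whenever the flattened data lead to the same history.

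Let $\K\subseteq\{1,\ldots,N-1\}$ be a nonempty set of cuts determined by the design and $R$, such as the eligible cuts. Let $\BB_\nu$ be a standard $\nu$-dimensional Brownian bridge on $[0,T]$, and put
\begin{equation}\label{eq:M}
M_\nu=\max_{k\in\K}\norm{\BB_\nu(T_k)}/\sigma_k .
\end{equation}
Then $M_\nu^2$ is the maximally selected chi-squared statistic with $\nu$ degrees of freedom. In a prespecified homogeneous region, $\max_{\K}|U_k|$ has the law of $M_1$. We use instead the upper $\alpha$ quantile $c_\alpha$ of $M_3$. It can be simulated, or bounded above by the tables of \citet{Andrews2003}, or bounded by $c_\alpha^2\le\chi^2_{3,\,1-\alpha/|\K|}$.

\begin{algorithm}[htbp]
\caption{Inference for one search variable at a reached node}\label{alg:main}
\begin{algorithmic}[1]
\State Compute the slab estimates and the contrasts~\eqref{eq:cusum}.
\State Compute $\kappa$ from~\eqref{eq:offset}. Under Assumption~\ref{ass:one} below, simply set $\kappa=0$.
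\State Report as $p$-value the upper tail probability of $M_3$ at $\max_{k\in\K}|U_k|-\kappa$.
\State For any $k\in\K$, report the lower bounds $\Delta_k^\pm\ge\pm\widehat\Delta_k-(\kappa+c_\alpha)/\sigma_k$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}
We first describe the ancestor event and bound its effect on the node. We then show that the offset vanishes for one effect modifier, and that the bound cannot be improved. Assumptions~\ref{ass:gauss} and~\ref{ass:growth} hold throughout, and $\Prob(E_\gamma)>0$. Inequalities and absolute values of vectors are coordinatewise. We write $\xi\preceq\xi'$ if the two vectors can be coupled so that $\xi\le\xi'$.

\subsection{Geometry of the ancestor event}
Before selection, $C=(C_1,\ldots,C_{N-1})$ has the covariance of $(\BB_1(T_k))_k$. Its precision matrix $\Lambda$ is tridiagonal: with $x_0=x_N=0$,
\begin{equation}\label{eq:precision}
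(\Lambda x)_k=\frac{x_k-x_{k-1}}{w_k}-\frac{x_{k+1}-x_k}{w_{k+1}}.
\end{equation}

\begin{lemma}[The ancestors impose a box]\label{lem:box}
Before selection, $C$ and $Y^\flat$ are independent. There are a set $\mathcal A$ and intervals $I_k(Y^\flat)$ such that
\[
E_\gamma=\{Y^\flat\in\mathcal A\}\cap\bigcap_{k=1}^{N-1}\{C_k\in I_k(Y^\flat)\}.
\]
The scores of the splits $s_i$ are functions of $Y^\flat$. On $E_\gamma$, $\kappa=\max_k\operatorname{dist}(0,I_k)/\sigma_k$.
\end{lemma}

Further ancestors shrink the box but do not change its form. The box is generally not symmetric about zero, so conditioning on it can make the scores larger.

\subsection{Comparison with a Brownian excursion}
The next lemma bounds this inflation. Its case $b=\psi=0$ says that, among all boxes containing the origin, the positive orthant makes the absolute coordinates largest.

\begin{lemma}[Two-sided comparison]\label{lem:fold}
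Let $\Lambda$ be any positive definite matrix with nonpositive off-diagonal entries. Let $e$ have the law $N(0,\Lambda^{-1})$ conditioned on $e\ge0$. Let $\xi$ have the law $N(\Lambda^{-1}b,\Lambda^{-1})$ conditioned on a product of nondegenerate closed intervals $J_k$. Suppose that $\psi\ge0$, that $\Lambda\psi\ge|b|$, and that each $J_k$ meets $[-\psi_k,\psi_k]$. Then $|\xi|\preceq\psi+e$.
\end{lemma}

For the matrix~\eqref{eq:precision}, $e$ is a Gaussian bridge conditioned to be nonnegative at $T_1,\ldots,T_{N-1}$. We call it the \emph{discrete excursion}.

\begin{theorem}[Excursion bound at every depth]\label{thm:main}
For every $\mu$ and every history $\gamma$, conditionally on $E_\gamma$ and on almost every value of $Y^\flat$,
\begin{equation}\label{eq:main}
\Bigl(\max\{U_k-\sigma_k\Delta_k^+,\,-U_k-\sigma_k\Delta_k^-\}-\kappa\Bigr)_k
\ \preceq\ \Bigl(\frac{e_k}{\sigma_k}\Bigr)_k
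\ \preceq\ \Bigl(\frac{\norm{\BB_3(T_k)}}{\sigma_k}\Bigr)_k .
\end{equation}
Under the null hypothesis, the left side is $(|U_k|-\kappa)_k$.
\end{theorem}

\begin{corollary}[Tests and lower confidence bounds]\label{cor:test}
Conditionally on $E_\gamma$, the $p$-value of Algorithm~\ref{alg:main} is at most $\alpha$ with probability at most $\alpha$ under the null hypothesis. For every $\mu$, its lower bounds hold for both signs and all $k\in\K$ simultaneously with conditional probability at least $1-\alpha$.
\end{corollary}

The bounds apply in particular at a cut chosen from the data. For monotone effects they assert that, whenever $|U_k|>\kappa+c_\alpha$, the contrast $\Delta_k$ has the estimated sign and
\[
|\Delta_k|\ge|\widehat\Delta_k|-(\kappa+c_\alpha)/\sigma_k .
\]

For a statement about the whole tree, let $p_R$ be $F$ times the smallest of the variable-specific $p$-values at $R$, counting a variable that cannot be tested as one. Call $R$ \emph{null} if all of its variable-specific null hypotheses hold, and let $n_R$ be its sample size. The hierarchical rule of \citet{Meinshausen2008} remains valid even though the hierarchy is learned from the outcomes.

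\begin{corollary}[Familywise error under any pruning]\label{cor:fwer}
Test from the root downward, visiting a node only if its parent was rejected, and reject $R$ when $p_R\le\alpha n_R/n$. The probability of rejecting any null node is at most $\alpha$, at any depth. This remains true if only the rejections that survive an arbitrary outcome-dependent pruning are reported.
\end{corollary}

\subsection{One effect modifier}
\begin{assumption}[One modifier with stratified adjustment]\label{ass:one}
There is one search variable, whose grid divides the sample into strata. The column space of $B$ is closed under multiplication by each stratum indicator, and $w_j>0$ in every stratum. A threshold that is eligible in a region is eligible in every larger region.
\end{assumption}

For example, $B$ may consist of the stratum indicators, with or without stratum-specific covariate terms. Allocation need not be balanced, and a stratum can be as small as one treated and one control participant. Minimum cell-size rules satisfy the eligibility condition.

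\begin{theorem}[The ancestors can be ignored]\label{thm:one}
Under Assumption~\ref{ass:one}, the quantities $U_k$ and $\Delta_k$ are the tree's own scores $S_{R,s}(Y)$ and targets $\theta_{R,s}$, and $\kappa=0$ everywhere on $E_\gamma$. Consequently, if $\K$ is the set of eligible cuts and $G_R$ is the largest gain in a null node $R$, then
\begin{equation}\label{eq:one}
\Prob(G_R>x\mid E_\gamma)\le\Prob(M_3^2>x)\qquad\text{for all }x,
\end{equation}
whatever the depth, the history and the effects outside $R$.
\end{theorem}

The lower bounds of Corollary~\ref{cor:test} then lie exactly $c_\alpha$ ordinary standard errors from the estimate, however close the contests at the ancestors were. The proof uses only the representation~\eqref{eq:cusum}, so the theorem also holds for binary segmentation of independent Gaussian observations with known variances.

\begin{remark}[Sequential validity]
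Under Assumption~\ref{ass:one}, the $p$-values at the ancestors of $R$ and at nodes disjoint from $R$ are functions of $Y^\flat$ on $E_\gamma$. The $p$-value at a null node is therefore valid conditional on all of them.
\end{remark}

\subsection{Sharpness}
The first comparison in~\eqref{eq:main} is optimal for every finite node, and the second becomes exact on fine grids.

\begin{theorem}[Least favorable law]\label{thm:sharp}
Fix $w_1,\ldots,w_N$, $\K$ and $x$. Take the supremum over all designs satisfying Assumption~\ref{ass:one}, all histories ending in a node with these weights, and all means under which that node is null. Then
\[
\sup\ \Prob\Bigl(\max_{k\in\K}|U_k|>x\Bigm|E_\gamma\Bigr)
=\Prob\Bigl(\max_{k\in\K}e_k/\sigma_k>x\Bigr).
\]
Histories with two ancestors already approach the supremum. For equal weights and $\K=\{k:t_1\le k/N\le t_2\}$, with $0<t_1<t_2<1$ fixed, the right side differs from $\Prob(M_3>x)$ by $o(1)$ as $N\to\infty$.
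\end{theorem}

Thus the upper $\alpha$ quantile of $\max_{\K}e_k/\sigma_k$ is the smallest valid critical value that ignores the ancestors. The histories used in that proof are rare. The next theorem shows that three degrees of freedom are needed even unconditionally. Write
\[
a_\nu(x)=2\log\log x+\nu\log\log\log x .
\]

\begin{theorem}[The cost is incurred under a constant effect]\label{thm:null}
Under Assumption~\ref{ass:one}, let the whole trial have $N$ strata with equal weights and equal effects. Let a cut be eligible when it leaves at least $n_{\min}$ strata on each side, with $n_{\min}$ fixed. As $N\to\infty$, the gain at the root is $a_1(N)+O_P(1)$. Every other fixed node address allowed by the depth limit is split with probability tending to one, and its gain is
\[
a_3(N)+O_P(1).
\]
At each such address, a test of any fixed level based on $M_1$ or $M_2$ therefore rejects with probability tending to one.
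\end{theorem}

The statement about the root follows from \citet{Darling1956}. The new part is that the coefficient jumps from one to three after the first split and then stays at three.

\section{Discussion}\label{sec:discussion}
For one effect modifier, replacing one degree of freedom by three pays for the whole selection history of a node. The tree is unchanged, and no data are held out or perturbed. For several modifiers, the same correction applies after an offset that measures how far the flattened data are from reproducing the history.

These guarantees differ from those of \citet{Nakamura2026}. We condition on reaching a node and treat its own cut by simultaneity, so we do not claim validity conditional on that cut or on survival under pruning. We test homogeneity across the node, which is a stronger null hypothesis than the vanishing of one contrast. We also bound effect modification only from below. The truncated-Gaussian interval remains the appropriate tool for two-sided inference on a retained split.

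The main restriction is the grid. Each slab must identify an adjusted treatment effect, which limits the resolution when there are many search variables. A search over all midpoints of continuous covariates is not covered. With several variables, the statistics $U_k$ can also differ from the scores used for growth. The error laws are Gaussian with known variances.

Finally, the results concern worst-case and limiting behavior, and we report no simulations. The separation in Theorem~\ref{thm:null} is of order $\log\log\log N$, so it does not imply severe over-rejection at the size of a typical trial. There the three-degree test may be conservative. The discrete excursion gives a smaller threshold with the same guarantee.

\appendix
\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:box}}
\begin{proof}
\emph{Step 1: independence.}
The $\zeta_j$ have disjoint supports and $\ip{\zeta_j}{\zeta_j}=1/w_j$, so $\ip{\zeta_j}{Y^\flat}=\bar Z$ for every $j$. Hence $Y^\flat$ is orthogonal to
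$\mathcal L=\{\sum_j\beta_j\zeta_j:\sum_j\beta_j=0\}$, while $Y-Y^\flat\in\mathcal L$. Complementary projections in the $V^{-1}$ inner product are independent under Assumption~\ref{ass:gauss}, and $C$ is a function of $Y-Y^\flat$.

\emph{Step 2: each ancestor score involves at most one coordinate.}
Let $s$ be a candidate in an ancestor $Q\supseteq R$. On $Q$ we can write
$v_{Q,s}=A\odot h_s-B\beta-aA-a'h_s$ for some $\beta,a,a'$. We have $\ip{\zeta_j}{A}=1$, and $\zeta_j$ is orthogonal to the columns~\eqref{eq:adjust}, including the intercept. If $s$ uses the chosen variable, $h_s$ is constant on each slab, so
$\ip{v_{Q,s}}{\zeta_j}=\ind\{j\le k(s)\}-a$.
Otherwise $\ip{v_{Q,s}}{\zeta_j}=\bar h_s-a$, which does not depend on $j$. The coefficients in~\eqref{eq:flat} sum to zero, so in both cases
\begin{equation}\label{eq:ancestor}
S_{Q,s}(Y)=S_{Q,s}(Y^\flat)+C_{k(s)}/d_{Q,s}.
\end{equation}

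\emph{Step 3: the box.}
The region $R$ lies on one side of each $s_i$, so $k(s_i)\in\{0,N\}$. Thus $S_{Q_i,s_i}(Y)=S_{Q_i,s_i}(Y^\flat)$; call its absolute value $m_i$. By~\eqref{eq:ancestor}, $s_i$ beats $s$ exactly when
\[
\bigl|d_{Q_i,s}S_{Q_i,s}(Y^\flat)+C_{k(s)}\bigr|\le d_{Q_i,s}m_i,
\]
with strict inequality if $s$ has priority. The comparisons with $k(s)\in\{0,N\}$ define $\mathcal A$. Each other comparison confines one $C_k$ to an interval, and $I_k$ is the intersection of these intervals. On $E_\gamma$ this intersection is nonempty, so its distance from zero is the largest of the individual distances $d_{Q_i,s}(|S_{Q_i,s}(Y^\flat)|-m_i)_+$. This agrees with~\eqref{eq:offset}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fold}}
We use the continuous form of Holley's inequality \citep{Preston1974,Karlin1980}. If probability densities $f_1,f_2$ on a Euclidean space satisfy
\begin{equation}\label{eq:holley}
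f_1(r)f_2(x)\le f_1(r\wedge x)f_2(r\vee x)\qquad\text{for all }r,x,
\end{equation}
then every bounded increasing function has at least as large a mean under $f_2$ as under $f_1$. By \citet{Strassen1965}, this is equivalent to the order $\preceq$.

\begin{proof}
\emph{Step 1: the two densities.}
Put $\varphi(r)=\exp(-r\trans\Lambda r/2+r\trans\Lambda\psi)$. Since $\Lambda_{kl}\le0$ for $k\ne l$,
\begin{equation}\label{eq:super}
\varphi(r)\varphi(x)\le\varphi(r\wedge x)\varphi(r\vee x).
\end{equation}
The density of $\psi+e$ is $f_2(x)\propto\varphi(x)\ind\{x\ge\psi\}$. Summing over sign vectors $\epsilon$, the density of $|\xi|$ is $f_1(r)\propto\varphi(r)\omega(r)\ind\{r\ge0\}$, where
\[
\omega(r)=\sum_{\epsilon}
\exp\Bigl\{\sum_{k<l}\Lambda_{kl}(1-\epsilon_k\epsilon_l)r_kr_l
-\sum_k\bigl((\Lambda\psi)_k-\epsilon_kb_k\bigr)r_k\Bigr\}
\prod_k\ind\{\epsilon_kr_k\in J_k\}.
\]

\emph{Step 2: verification of~\eqref{eq:holley}.}
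We may assume $r\ge0$ and $x\ge\psi$, since otherwise the left side vanishes. By~\eqref{eq:super}, it suffices to show $\omega(r\wedge x)\ge\omega(r)$. Every coefficient in the exponent is nonpositive, so each exponential is nonincreasing on the positive orthant. For the indicators, suppose $\epsilon_kr_k\in J_k$ and $x_k<r_k$. Since $x_k\ge\psi_k$, the point $\epsilon_kx_k$ lies between $\epsilon_kr_k$ and any point of $J_k\cap[-\psi_k,\psi_k]$. Hence $\epsilon_kx_k\in J_k$. No term of $\omega$ therefore decreases when $r$ is replaced by $r\wedge x$.
\end{proof}

\subsection{Two facts about conditioned bridges}
\begin{lemma}[Monotonicity in the boundary data]\label{lem:mono}
Observe a Brownian bridge at finitely many interior times, and condition it to lie between a lower and an upper barrier at those times. Raising its endpoints or either barrier raises its law in the order $\preceq$, provided both conditioning events have positive probability.
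\end{lemma}
\begin{proof}
The two densities are proportional to $\exp(-x\trans\Lambda x/2+x\trans b^{(i)})$ on boxes $[l^{(i)},u^{(i)}]$, where $\Lambda$ has the form~\eqref{eq:precision}, $b^{(1)}\le b^{(2)}$, $l^{(1)}\le l^{(2)}$ and $u^{(1)}\le u^{(2)}$. If $r$ is in the first box and $x$ in the second, then $r\wedge x$ is in the first and $r\vee x$ in the second. This replacement does not decrease the quadratic terms, and it increases the linear terms by $(b^{(2)}-b^{(1)})\trans(r-x)_+\ge0$. So~\eqref{eq:holley} holds.
\end{proof}

\begin{lemma}[Discrete and continuous excursions]\label{lem:exc}
We have $e\preceq(\norm{\BB_3(T_k)})_k$. If all $w_j=1$, there is also a coupling in which $e_k\ge\norm{\BB_3(k)}-\log N$ for all $k$, with probability at least $1-N\exp(-2\log^2N)$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, let $\mathbf e^\varepsilon$ be $\varepsilon+\BB_1$ conditioned to be nonnegative on $[0,T]$. As $\varepsilon\downarrow0$ it converges weakly to the Brownian excursion \citep{Durrett1977}, which has the law of $\norm{\BB_3}$ \citep[Chapter~XII]{Revuz1999}.

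Take a finite set of times containing $T_1,\ldots,T_{N-1}$. By Lemma~\ref{lem:mono}, $\BB_1$ conditioned to be nonnegative at the $T_k$ is dominated on that set by $\varepsilon+\BB_1$ conditioned to be nonnegative on the whole set. Let the set increase to a dense one. The latter conditioning events decrease to an event of positive probability, so the conditional laws converge in total variation to that of $\mathbf e^\varepsilon$. Letting $\varepsilon\downarrow0$ proves the first claim.

For the second, condition $\BB_1$ to be nonnegative at the integers. A unit-length bridge with nonnegative endpoints falls below $-z$ with probability at most $\exp(-2z^2)$. Conditioning also on $\min\BB_1\ge-\log N$ thus changes the law by at most $N\exp(-2\log^2N)$ in total variation. After both conditionings, $\log N+\BB_1$ dominates $\mathbf e^\varepsilon$ for $\varepsilon\le\log N$, by Lemma~\ref{lem:mono} and the same limit. Again let $\varepsilon\downarrow0$.
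\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g=\E C$ and $g_k^\pm=\sigma_k^2\Delta_k^\pm\ge0$. Since $(\Lambda^{-1})_{kl}=T_{k\wedge l}(T-T_{k\vee l})/T$, equations~\eqref{eq:targets} and~\eqref{eq:precision} give
\[
g=g^+-g^-,\qquad (\Lambda g)_k=\tau_k-\tau_{k+1},\qquad
(\Lambda g^\pm)_k=(\tau_k-\tau_{k+1})_\pm .
\]
Condition on $E_\gamma$ and $Y^\flat$, which fixes $\kappa$. By Lemma~\ref{lem:box}, the box has positive volume almost surely, and $C$ has the law $N(g,\Lambda^{-1})$ restricted to it. Apply Lemma~\ref{lem:fold} with
\[
\xi=C-\tfrac12g,\qquad b=\tfrac12\Lambda g,\qquad
\psi=\tfrac12(g^++g^-)+\kappa\sigma,\qquad
J_k=\overline{I_k}-\tfrac12g_k,
\]
where $\sigma=(\sigma_k)_k$. The function $t\mapsto\sqrt{t(T-t)/T}$ is concave and vanishes at $0$ and $T$, so $\Lambda\sigma\ge0$. Hence $\Lambda\psi\ge\frac12|\Lambda g|=|b|$. By Lemma~\ref{lem:box}, $J_k$ contains a point of absolute value at most $\kappa\sigma_k+|g_k|/2\le\psi_k$. Therefore $|\xi|-\psi\preceq e$. Finally,
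\[
|\xi_k|-\psi_k=\max\{C_k-g_k^+,\,-C_k-g_k^-\}-\kappa\sigma_k .
\]
Dividing by $\sigma_k$ gives the first comparison, and Lemma~\ref{lem:exc} gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
By Theorem~\ref{thm:main}, all coordinates $k\in\K$ on the left of~\eqref{eq:main} are at most $c_\alpha$ with conditional probability at least $1-\alpha$. This is the event that all the lower bounds hold. Under the null hypothesis, $\max_{\K}|U_k|-\kappa\preceq M_3$, and $M_3$ has a continuous law, so the $p$-value is valid.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fwer}]
Let $\mathcal N$ be the set of histories that end in a null node with no null ancestor. If any null node is rejected, then so is a node whose history is in $\mathcal N$. By Corollary~\ref{cor:test} and a union bound over variables, this has probability at most
\[
\sum_{\gamma\in\mathcal N}\Prob(E_\gamma)\frac{\alpha n_{R(\gamma)}}{n}
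=\frac{\alpha}{n}\,\E\sum_{\gamma\in\mathcal N}\ind_{E_\gamma}n_{R(\gamma)}\le\alpha,
\]
because the reached nodes with histories in $\mathcal N$ are disjoint. Pruning only removes rejections.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}
\emph{Step 1: the scores are cumulative sums.}
Every region is a union of consecutive strata. On it, the span of $B$ is the orthogonal sum of its restrictions to those strata, and it contains $h_s$. For the cut after stratum $k$ of the region, the residuals of $A\odot h_s$ and $A$ on $B$ are $\sum_{j\le k}\widetilde A_j$ and $\sum_j\widetilde A_j$. Hence
\[
v_{R,s}=\sum_j\bigl(\ind\{j\le k\}-T_k/T\bigr)\widetilde A_j,\qquad
\ip{v_{R,s}}{Y}=C_k,\qquad d_{R,s}=\sigma_k .
\]
This identifies the scores and targets. The same formulas hold in every ancestor, because $\widetilde A_j$ does not depend on the region.

\emph{Step 2: each ancestor defines an ellipse.}
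Over the whole trial, plot the cumulative sums of $w_jZ_j$ against those of $w_j$. An ancestor $Q$ occupies an interval $[a,b]$ of the horizontal axis. Let $L_Q$ be the chord of the plot over $[a,b]$, and let $m$ be the absolute winning score. By Step 1, a cut has absolute score at most $m$ exactly when its plotted point lies in
\begin{equation}\label{eq:ellipse}
\mathcal E_Q=\Bigl\{(t,x):a\le t\le b,\
|x-L_Q(t)|\le m\sqrt{(t-a)(b-t)/(b-a)}\Bigr\}.
\end{equation}
This set is convex.

\emph{Step 3: the chord of a descendant lies in the ellipse.}
Each endpoint of $R$ is either an endpoint of $Q$ or a cut selected at or below $Q$. In the second case it is eligible in $Q$ by Assumption~\ref{ass:one}. On $E_\gamma$, both plotted endpoints of $R$ therefore lie in $\mathcal E_Q$, and so does the chord between them. Flattening replaces the plot over $R$ by this chord and leaves the rest unchanged. Thus every term in~\eqref{eq:offset} is zero. The bound~\eqref{eq:one} now follows from Theorem~\ref{thm:main}.
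\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
The upper bound follows from Theorems~\ref{thm:main} and~\ref{thm:one}. For the lower bound, rescale so that $T=1$.

\emph{Step 1: embedding the node.}
Add strata $0$ and $N+1$, each of weight $M$. Any weights can be realized with one treated and one control participant per stratum, stratum indicators as $B$, and a suitable $V$. Make all cuts eligible. For $a,b>0$, set $\tau_0=a$, $\tau_{N+1}=-a$ and $\tau_1=\cdots=\tau_N=-b$. Let $\gamma$ be the history in which the root cuts after stratum $N$ and its left child cuts after stratum $0$. Put $H_k=\sum_{j=1}^kw_jZ_j$, with $H_0=T_0=0$.

\emph{Step 2: the limiting selection event.}
Up to a term that does not depend on $k$, the root gain of the cut after stratum $k\in\{0,\ldots,N\}$ is
\[
\frac{(MZ_0+H_k)^2}{M+T_k}+\frac{(MZ_{N+1}+H_N-H_k)^2}{M+1-T_k}.
\]
As $M\to\infty$, we have $Z_0\to a$ and $Z_{N+1}\to-a$ in probability. The identity
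\[
\frac{(Mz+H)^2}{M+t}=Mz^2+2Hz-tz^2+\frac{(H-tz)^2}{M+t}
\]
shows that the gain at $k$ minus the gain at $0$ tends to $4aH_k$. In the region formed by strata $0,\ldots,N$, the score of the cut after $k<N$ tends to
\[
a\sqrt{1-T_k}-\frac{H_N-H_k}{\sqrt{1-T_k}} .
\]
As $a\to\infty$, the cut $k=0$ wins there with probability tending to one. Ties among the $H_k$ have probability zero. So, letting $M\to\infty$ and then $a\to\infty$, the indicator of $E_\gamma$ converges in probability to that of $\{H_N=\max_kH_k\}$. This event has positive probability, so the conditional laws of $C$ converge in total variation.

\emph{Step 3: the excursion.}
We have $H_k=C_k+T_kH_N$, where $H_N\sim N(-b,1)$ is independent of the centered bridge $C$. The limiting event is $H_N\ge\Gamma$, where $\Gamma=\max_{0\le k<N}C_k/(1-T_k)\ge0$. Conditioning on it reweights the law of $C$ in proportion to
\[
\frac{1-\Phi(b+\Gamma)}{1-\Phi(b)} .
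\]
This weight is at most one, and it tends to $\ind\{\Gamma=0\}=\ind\{C\le0\}$ as $b\to\infty$. The conditional law of $C$ therefore converges in total variation to that of $-e$.

The last assertion follows from the two bounds in Lemma~\ref{lem:exc}. Indeed, $\min_{\K}\sigma_k$ is of order $\sqrt N$ for unit weights, and $M_3$ has a continuous limiting law.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:null}}
We use the following consequence of the multivariate Darling--Erd\H os theorem \citep{Horvath1993}. For a standard $\nu$-dimensional Brownian motion $\mathbb W_\nu$,
\[
\sup_{1\le t\le x}\norm{\mathbb W_\nu(t)}^2/t=a_\nu(x)+O_P(1)\qquad(x\to\infty).
\]
The time change $t\mapsto t/(T-t)$ turns this into
\begin{equation}\label{eq:DE}
\sup_{t_1\le t\le t_2}\frac{\norm{\BB_\nu(t)}^2}{t(T-t)/T}
=a_\nu(x)+O_P(1),\qquad x=\frac{t_2(T-t_1)}{t_1(T-t_2)}\to\infty .
\end{equation}
The law of the left side depends only on $\nu$ and $x$, and increases with $x$. If $T\le N$, $t_2\le T/2$ and $t_1$ exceeds a fixed positive power of $N$, restricting $t$ to integers changes the left side by $o_P(1)$. This is because the largest oscillation of the bridge over a unit interval is $O_P(\log N)$.

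\begin{proof}
Take unit weights. Put $\nu=1$ at the root and $\nu=3$ elsewhere. We prove by induction on depth that each node is split with probability tending to one and has gain $a_\nu(N)+O_P(1)$.

\emph{Step 1: the root and the upper bounds.}
At the root, both bounds follow from~\eqref{eq:DE}, with $[t_1,t_2]=[1,N-1]$ and $[\sqrt N,N/2]$. At any other node, \eqref{eq:one} and~\eqref{eq:DE} give the upper bound. It remains to prove the lower bound for a child of a node that satisfies the induction hypothesis.

\emph{Step 2: the parent does not cut too near an end.}
This step adapts the usual analysis of end cuts \citep[see][]{Cattaneo2025}. Consider the parent's cuts within $N^\varepsilon$ of either end. Their scores are dominated by those of $\norm{\BB_\nu}$, by Theorems~\ref{thm:main} and~\ref{thm:one} or by the exact law at the root. These cuts lie in two ranges, each with $x\le2N^\varepsilon$ in~\eqref{eq:DE}. Their largest gain is thus at most
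\[
a_\nu(2N^\varepsilon)+O_P(1)=a_\nu(N)+2\log\varepsilon+O_P(1),
\]
where the limiting tail bounds for the remainder do not depend on $\varepsilon$. Let $\ell$ be the number of strata in the parent's smaller child. Comparison with the parent's gain gives
\begin{equation}\label{eq:ell}
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\Prob(\ell<N^\varepsilon)=0 .
\end{equation}

\emph{Step 3: the barriers next to the parent's cut.}
Fix $\varepsilon$, and condition on the child's history and on its flattened outcomes. Suppose that $\ell\ge N^\varepsilon$ and that the parent's absolute score $m$ lies in $[1,\log N]$. The latter has probability tending to one. By symmetry, assume that the score is positive and that the child is on the right.

Subtract the parent's chord from the cumulative plot and place its cut at $t=0$. The parent then occupies $[-L',L]$ and the child $[0,L]$, with $\ell=\min(L,L')$. The upper boundary of the parent's ellipse is
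\[
u(t)=m\sqrt{(t+L')(L-t)/(L+L')}.
\]
By Lemma~\ref{lem:box}, the plot $(\xi_k)_{0\le k\le L}$ over the child is a Gaussian bridge from $u(0)$ to $0$, conditioned to lie between barriers. All lower barriers are at most zero, because every ancestor's ellipse~\eqref{eq:ellipse} contains the parent's chord. Put $h=\lfloor N^{\varepsilon/2}\rfloor\le\sqrt\ell$. For large $N$ the cuts $1,\ldots,h$ are eligible in the parent, so the upper barrier at each of them is at most $u(k)$. By concavity, $u(k)\le\bar u(k):=u(0)+ku'(0)$. We also have
\[
m\sqrt{\ell/2}\le u(0)\le m\sqrt\ell,\qquad
u'(0)=\frac{u(0)}2\Bigl(\frac1{L'}-\frac1L\Bigr).
\]

\emph{Step 4: comparison in the opposite direction.}
Condition further on $\xi_h,\ldots,\xi_L$. By Lemma~\ref{lem:mono}, $(\xi_k)_{0<k<h}$ is dominated by a bridge from $\bar u(0)$ to $\bar u(h)$ conditioned to lie between $0$ and $\bar u$. That bridge is $\bar u-e$, where $e$ is a discrete excursion of length $h$ conditioned on $e\le\bar u$. On $[0,h]$ we have $\bar u\ge u(0)/2\ge h/3$, whereas an unconditioned discrete excursion has maximum $O_P(\sqrt h)$ by Lemma~\ref{lem:exc}. The conditioning on $e\le\bar u$ can thus be removed at a cost of $o(1)$ in total variation, uniformly in the conditioned quantities.

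The child's cumulative sum is $C_k=\xi_k-u(0)(1-k/L)$. With probability $1-o(1)$, the resulting coupling gives, for all $0<k<h$,
\[
-C_k\ \ge\ e_k-\frac{ku(0)}2\Bigl(\frac1{L'}+\frac1L\Bigr)
\ \ge\ e_k-\frac{hm}{\sqrt\ell}
\ \ge\ \norm{\BB_3(k)}-2\log N .
\]
Here $\BB_3$ has length $h$, and the last inequality uses Lemma~\ref{lem:exc}.

\emph{Step 5: conclusion.}
For large $N$, the cuts $h^{1/2}\le k\le h^{3/4}$ are eligible in the child, and $\sigma_k\le\sqrt k$. On this range, both $(\log N)/\sqrt k$ and $k/h$ are bounded by a negative power of $N$. By~\eqref{eq:DE}, the child's gain is therefore at least
\[
a_3(h^{1/4})+O_P(1)=a_3(N)+2\log(\varepsilon/8)+O_P(1).
\]
Together with~\eqref{eq:ell}, this completes the induction.

At any node, a fixed quantile of $M_1^2$ or $M_2^2$ is at most $a_2(N)+O(1)$ by~\eqref{eq:DE}. Since $a_3(N)-a_2(N)\to\infty$, the final assertion follows.
\end{proof}

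\section{Further structural results and limits}\label{app:further}

\subsection{Why an offset is needed with two search variables}
\begin{proposition}[No fixed threshold for two variables]\label{prop:two}
There are a design with two binary search variables and a child of the root with the following property. For every $x$, the supremum of $\Prob(|U_1|>x\mid E_\gamma)$, over means under which that child is null, equals one.
\end{proposition}
\begin{proof}
Put one treated and one control participant, each of variance $1/2$, in each cell of a $2\times2$ table. Let $B$ consist of the cell indicators. The within-cell differences $Z_{ij}$ are independent with variance one. Give them mean $0$ in the first row and means $b/\sqrt2$ and $-b/\sqrt2$ in the second. The within-row scores are
\[
U_1=(Z_{11}-Z_{12})/\sqrt2\sim N(0,1),\qquad
U'=(Z_{21}-Z_{22})/\sqrt2\sim N(b,1).
\]
At the root, the row score is $S_1\sim N(0,1)$ and the column score is $S_2=(U_1+U')/\sqrt2$. These scores and $S_3=(U_1-U')/\sqrt2\sim N(-b/\sqrt2,1)$ are independent.

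Up to ties, the first row is reached exactly when $|S_1|\ge|S_2|$. This means that the independent $N(b/2,1)$ variables $(S_2\pm S_1)/\sqrt2$ have opposite signs. Conditionally on this event, as $b\to\infty$, the negative one is $O_P(1)$ and the positive one is $b/2+O_P(1)$. Hence $S_2=b/(2\sqrt2)+O_P(1)$, and $U_1=(S_2+S_3)/\sqrt2=-b/4+O_P(1)$.
\end{proof}

Here the node is reached only when its noise partly cancels a real interaction in its sibling. Theorem~\ref{thm:one} shows that no such forcing is possible along a single ordered variable.

\subsection{A consequence for additive pruning}
The pruning rule of \citet{Nakamura2026} maximizes, over rooted subtrees, the sum of the gains minus $\lambda$ times the number of splits.

\begin{proposition}[On pure noise, pruning keeps all or nothing]
In the setting of Theorem~\ref{thm:null}, grow a fixed number $D\ge2$ of levels of splits. With probability tending to one, for every $\lambda\ge0$ the pruned tree either has no split or is the whole grown tree.
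\end{proposition}
\begin{proof}
Let $G_*$ be the smallest gain below the root. If $\lambda<G_*$, adding a split to a nonempty subtree increases the objective, so a maximizer is empty or full. If $\lambda\ge G_*$, Theorem~\ref{thm:null} bounds the objective of every nonempty subtree by $a_1(N)-a_3(N)+O_P(1)$, uniformly in $\lambda$. This bound is negative with probability tending to one.
\end{proof}

\end{document}
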